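# Base Laws for Conditional Flow Matching: When Zero Deficiency Implies Sufficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional flow matching learns a representation of the context by making its velocity deficiency small. A sufficient representation has zero deficiency. We ask for which base laws the converse holds along the independent linear path, without assuming that the flow is well posed. Suppose the response, given the representation, has a density of bounded variation, or any density in dimension one. We describe all representations of zero deficiency, for every base. They are always sufficient if and only if the support of the base is not contained in a Lipschitz graph. For densities that are positive on a connected domain, a hyperplane replaces the Lipschitz graph. For arbitrary responses, zero deficiency preserves the conditional mean if and only if the base is not singular. It preserves the whole conditional law when the base has a density of bounded variation. We also treat densities with no smoothness and prove stability bounds. A base with $d+1$ atoms can make the deficiency control conditional total variation, which no atomless base can do.

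## 1 Introduction

Transfer learning for conditional generation reuses a representation fitted on a source task. Its value rests on sufficiency: the representation should retain what the context says about the response (Lee, Li and Chiaromonte, 2013). Flow matching does not fit the conditional law directly. It regresses the velocity of an interpolation between a base variable and the response (Lipman et al., 2023; Liu, Gong and Liu, 2023).

Huang and Huang (2026) measure a representation by its *velocity deficiency*, the part of this regression error that no velocity head can remove. Their source-learning bounds and transfer conditions are stated in terms of it, and they leave the base law unspecified. They prove that sufficiency implies zero deficiency. Their worked example, which has a point-mass base, shows that the converse can fail: the deficiency is zero although the representation loses part of the conditional mean.

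This raises the question studied here: **for which base laws does zero deficiency imply sufficiency?**

The interpolation can conceal a loss of information in two ways. The current state may reveal what the representation discarded, so that the regression never needs it. Alternatively, two different conditional laws may produce the same mean velocity by cancellation. We show that cancellation is impossible under weak conditions on either endpoint. Whether the state reveals the missing information is then a geometric question about the base.

### 1.1 Main contributions

The paper makes four contributions.

1. **The zero set of the deficiency, with exact geometric criteria.** For regular response densities and any base, zero deficiency is equivalent to invariance of the context posterior along the chord directions of the base (Theorem 1). This gives the Lipschitz-graph and hyperplane criteria (Theorem 2).

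2. **Guarantees for arbitrary responses.** Zero deficiency always preserves the conditional mean exactly when the base is not singular. It implies sufficiency for every base density of bounded variation, and for every base density on the line (Theorem 3). The response may be discrete or lie on a manifold.

3. **Identification for rough densities.** For bounded bases and connected domains, any positive Hölder exponent of the response density is enough. If the base has a bounded density, a measurable response density that is locally bounded above and below is enough (Theorem 4).

4. **Stability and the role of atoms.** Regular bases turn small deficiency into small conditional Wasserstein loss. Control of total variation requires an atom, and a simplex base provides it for densities bounded above and below (Theorem 5).

### 1.2 Related literature

Three strands of work are relevant.

**Sufficiency and representation transfer.** The closest positive result is Theorem 1 of Xu, Yu and Huang (2025), which shows that population minimizers of an interpolation loss are sufficient. It permits more general paths than ours. It uses a Gaussian base and assumes conditional densities, a continuous velocity, and a unique flow with the correct marginals. For a Gaussian base and the linear path, sufficiency also follows from Tweedie's formula (Efron, 2011), because the velocity determines the score. That identity is specific to the Gaussian law.

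Zeng and Bura (2026) study sufficiency under optimal-transport couplings. Wang et al. (2026) use a different criterion, the vanishing of a flow between two conditional laws. Tian and Shen (2024) and Cheng et al. (2025) assume a comparison between source and target representation errors. We know of no earlier characterization of the bases that detect insufficiency.

**Well-posedness of flow matching.** Liu, Gong and Liu (2023) and Huang and Huang (2026) assume uniqueness of the flow. Mena, Kuchibhotla and Wasserman (2025) study it under conditions on the endpoint densities, and Zhou et al. (2026) analyze sampling from non-Gaussian bases. In Theorems 1–3, one endpoint is arbitrary apart from a second moment.

**Transport equations with rough coefficients.** Our one substantial external tool is Ambrosio's (2004) extension of the renormalization theory of DiPerna and Lions (1989). General bounded fields admit no such theorem (Depauw, 2003).

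In one dimension, distribution functions are a standard route to uniqueness for bounded densities (Gusev, 2019). We remove boundedness by counting crossings of straight lines, in the spirit of Bony's (1987) interaction functional. Theorem 4(ii) combines the velocity-averaging idea of Golse et al. (1988) with a commutator estimate modeled on Constantin, E and Titi (1994).

Section 2 sets out the model. Section 3 states the identification results and Section 4 the stability bounds. The appendices contain all proofs.

## 2 Model, deficiency, and geometry of the base

### 2.1 Sampling experiment and representation deficiency

Let $X\in\mathbb R^d$ be a response and $Z$ a Euclidean context. Draw $G\sim\gamma$ independently of $(X,Z)$. Throughout, $X$ and $G$ have finite second moments. The path and its velocity are
$$S_\tau=(1-\tau)G+\tau X,\qquad U=X-G.$$
A representation is a measurable map $h$, and $H=h(Z)$. Task-specific covariates are included in $H$. An *experiment* is a law of $(X,Z)$ together with $h$.

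The deficiency and mean defect of Huang and Huang (2026) are
$$\mathcal D(h)=\int_0^1\mathbb E\|\mathbb E(U\mid S_\tau,Z)-\mathbb E(U\mid S_\tau,H)\|^2\,d\tau,$$
$$\mathcal I(h)=\mathbb E\|\mathbb E(X\mid Z)-\mathbb E(X\mid H)\|^2.$$
They show that $\mathcal I(h)$ is a lower bound on the conditional squared Wasserstein risk of every generator that uses only $H$.

Write $P_Z$ and $P_H$ for the conditional laws of $X$, and call $P_H$ the *reduced law*. The representation is *sufficient* if $P_Z=P_H$ almost surely. For a value $\eta$ of $H$ and a Borel set $C$, call
$$g(x)=\mathbb P(Z\in C\mid X=x,\ H=\eta)$$
a *posterior function*. Sufficiency means that, for almost every $\eta$, every posterior function is almost surely constant under the reduced law.

### 2.2 The chord cone

Define the closed symmetric cone
$$\mathcal C(\gamma)=\overline{\{r(a-a'):\ r\ge0,\ a,a'\in\operatorname{supp}\gamma\}}.$$
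A *Lipschitz graph* is a set $\{y+\varphi(y)e:y\in e^\perp\}$, where $e$ is a unit vector and $\varphi$ is Lipschitz. When $d=1$, Lipschitz graphs and affine hyperplanes are single points. The base is *singular* if it is concentrated on a Lebesgue-null set.

The space $BV(\mathbb R^d)$ consists of the integrable functions $f$ whose distributional gradient $Df$ is a finite measure. It contains all log-concave densities, Student densities, and uniform densities on sets of finite perimeter.

## 3 Theoretical guarantees

### 3.1 Assumptions

**Assumption 1 (Regular reduced laws).** For almost every $\eta$, the reduced law has a density $p_\eta$. If $d\ge2$, this density belongs to $BV(\mathbb R^d)$.

**Assumption 2 (Connected positivity).** For almost every $\eta$, the reduced law has a density $p_\eta$ that is positive almost everywhere on a connected open set $\Omega_\eta$ and vanishes outside it.

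Neither assumption requires uniformity in $\eta$ or regularity of $P_Z$. In particular, $X$ may be a deterministic function of $Z$.

### 3.2 The zero set and exact geometric criteria

**Theorem 1 (Representations of zero deficiency).** Let $\gamma$ be any base, and suppose Assumption 1 holds. The following are equivalent.

(a) $\mathcal D(h)=0$.

(b) For every $\tau\in(0,1)$, $X$ and $Z$ are conditionally independent given $(S_\tau,H)$.

(c) For almost every $\eta$, every posterior function $g$, and every $w\in\mathcal C(\gamma)$,
$$g(x+w)=g(x)\quad\text{for almost every }x\text{ with }p_\eta(x)\,p_\eta(x+w)>0.\tag{3.1}$$

*Proof.* Appendix B.1.

Condition (a) concerns only conditional means, yet it forces full conditional independence. A loss of information goes unnoticed only if the state restores all of it, at every positive time.

**Theorem 2 (Geometric criteria for the base).**

(i) Zero deficiency implies sufficiency in every experiment satisfying Assumption 1 if and only if $\operatorname{supp}\gamma$ is not contained in a Lipschitz graph.

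(ii) Zero deficiency implies sufficiency in every experiment satisfying Assumptions 1 and 2 if and only if $\operatorname{supp}\gamma$ is not contained in an affine hyperplane.

When either criterion fails, the corresponding class contains an experiment with a binary context, a smooth compactly supported reduced density, $\mathcal D(h)=0$, and $\mathcal I(h)>0$.

*Proof.* Appendix B.2.

For $d\ge2$, the uniform law on a sphere meets both criteria. The uniform law on a cap smaller than a hemisphere meets only the second, as does the uniform law on $\{-1,1\}^d$. No finitely supported base meets the first.

For $d=1$, every base other than a point mass meets both. In the example of Huang and Huang (2026) with $f(w_1,w_2)=w_1w_2$, the reduced law has a density. Thus the point mass is the *only* type of base under which their frozen representation has zero deficiency.

### 3.3 Arbitrary responses

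**Theorem 3 (Identification without conditions on the response).**

(i) The implication $\mathcal D(h)=0\Rightarrow\mathcal I(h)=0$ holds in every experiment if and only if $\gamma$ is not singular. For a singular base it fails with a two-valued response.

(ii) Suppose $\gamma$ has a density, which belongs to $BV(\mathbb R^d)$ if $d\ge2$. Then, in every experiment, $\mathcal D(h)=0$ if and only if $h$ is sufficient.

*Proof.* Appendix B.3.

With a binary context, part (ii) says that two response laws are equal whenever their velocity fields agree where both interpolation densities are positive. It covers uniform bases on convex bodies, whose velocity fields can be discontinuous.

The exact criteria are collected below.

| Reduced laws | Conclusion from $\mathcal D(h)=0$ | Necessary and sufficient condition on $\gamma$ |
|---|---|---|
| Assumptions 1 and 2 | Sufficiency | Support not in a hyperplane |
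| Assumption 1 | Sufficiency | Support not in a Lipschitz graph |
| Arbitrary | $\mathcal I(h)=0$ | Not singular |

For full sufficiency with arbitrary responses, Theorem 3 leaves a gap. We do not settle bases that have both a singular and an absolutely continuous part, or base densities outside $BV$ when $d\ge2$.

### 3.4 Rough response densities

**Theorem 4 (Identification below bounded variation).** Suppose $\gamma$ has bounded support and Assumption 2 holds. Zero deficiency implies sufficiency under either of the following conditions.

(i) The support of $\gamma$ is not contained in an affine hyperplane, and each $\log p_\eta$ is locally Hölder on $\Omega_\eta$ with some positive exponent.

(ii) The projections $\theta^\top G$, $\|\theta\|=1$, have densities bounded uniformly in $L^2(\mathbb R)$, and each $\log p_\eta$ is locally bounded on $\Omega_\eta$.

*Proof.* Appendix C.

The projection condition holds for every bounded density with bounded support, and for the uniform law on a sphere when $d\ge3$. Part (ii) requires no continuity of either endpoint density.

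## 4 Stability and the choice of base

We now consider small positive deficiency. Write $W_2$ for the quadratic Wasserstein distance and $\mathrm{TV}$ for total variation.

**Theorem 5 (Weak and strong stability).**

(i) Let $\gamma$ be as in Theorem 3(ii). For all $R,\varepsilon>0$ there is $C=C(\gamma,R,\varepsilon)$ such that every experiment with $\|X\|\le R$ satisfies
$$\mathbb E\,W_2^2(P_Z,P_H)\le\varepsilon+C\,\mathcal D(h).$$

(ii) Let $\gamma$ be uniform on $\{0,e_1,\dots,e_d\}$, where the $e_i$ are the coordinate vectors. Suppose the reduced laws are supported on $[0,1]^d$, with densities between $p_->0$ and $p_+<\infty$ there. Then
$$\mathbb E\,\mathrm{TV}^2(P_Z,P_H)\le\frac{4d^3(d+1)^2p_+^4}{p_-^2}\,\mathcal D(h).$$

(iii) If $\gamma$ has no atoms, there is a sequence of experiments with reduced law uniform on $[0,1]^d$ for which $\mathcal D(h)\to0$ and $\mathbb E\,\mathrm{TV}(P_Z,P_H)\to1/\pi$.

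*Proof.* Appendix D.

In the setting of part (i), any training procedure whose expected deficiency tends to zero learns an asymptotically sufficient representation in $W_2$. No Lipschitz constraint on the velocity head is needed.

Parts (ii) and (iii) show that the choice of base involves a trade-off. The simplex base detects fine oscillations to which the Gaussian base is insensitive. By Theorems 2 and 3, it misses some differences that the Gaussian base detects.

## Appendix A. Reduction and a conservation law

### A.1 Conditional covariances

**Lemma A.1 (Reduction).** The deficiency satisfies
$$\begin{aligned}
\mathcal D(h)&=\int_0^\infty\mathbb E\|\mathbb E(G\mid X+rG,Z)-\mathbb E(G\mid X+rG,H)\|^2\,dr\\
&=\int_0^\infty\mathbb E\|\mathbb E(X\mid G+rX,Z)-\mathbb E(X\mid G+rX,H)\|^2\,dr.
\end{aligned}\tag{A.1}$$
Suppose $\mathcal D(h)=0$. For almost every $\eta$, under the conditional law given $H=\eta$, every posterior function satisfies
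$$\operatorname{Cov}\{g(X),G\mid X+rG\}=0,\qquad \operatorname{Cov}\{g(X),X\mid G+rX\}=0\tag{A.2}$$
almost surely, for almost every $r>0$.

*Proof.* For the first identity, write $U=(S_\tau-G)/\tau$ and substitute $r=(1-\tau)/\tau$. For the second, write $U=(X-S_\tau)/(1-\tau)$ and substitute $r=\tau/(1-\tau)$.

Conditioning on $H=\eta$ leaves $G$ independent of $(X,Z)$ with law $\gamma$. By disintegration, $\mathcal D(h)$ is the average over $\eta$ of the deficiency of the constant representation in this conditional experiment. If that deficiency vanishes, then $\mathbb E(G\mid X+rG,Z)=\mathbb E(G\mid X+rG)$ for almost every $r$.

Multiply by $\mathbf 1_C(Z)$ and condition on $X+rG$. Since $\mathbb E\{\mathbf 1_C(Z)\mid X,G\}=g(X)$, this gives the first equation in (A.2). The second follows in the same way. ∎

Whenever we apply (A.2), we fix such an $\eta$, work under the conditional law, and drop $\eta$ from the notation.

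### A.2 Conservation of the posterior distribution

We use the following stationary case of the renormalization theorem of Ambrosio (2004, Section 3).

> Let $\mathbf b\in BV_{\rm loc}(\mathbb R^n;\mathbb R^n)$ and $u\in L^\infty(\mathbb R^n)$ satisfy $\operatorname{div}\mathbf b=0$ and $\operatorname{div}(u\mathbf b)=0$ in distributions. Then $\operatorname{div}\{\varphi(u)\mathbf b\}=0$ for every $\varphi\in C^1(\mathbb R)$.

**Lemma A.2 (Conservation).** Let $A,B$ be independent vectors in $\mathbb R^d$ with $\mathbb E\|B\|^2<\infty$. Suppose $A$ has a density $f$, with $f\in BV(\mathbb R^d)$ if $d\ge2$. Let $L=\ell(A,B)\in[0,1]$ with $\ell$ Borel, and put $Y_r=A+rB$. If
$$\operatorname{Cov}(L,B\mid Y_r)=0\quad\text{for almost every }r>0,$$
then the law of $\mathbb E(L\mid Y_r)$ is the same for all $r\ge0$.

*Proof.* **Step 1: Densities and fluxes.** Let $\beta$ be the law of $B$. For $k=0,1$, define
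$$(\rho_k,j_k)(r,y)=\int(1,b)\,\ell(y-rb,b)^k\,f(y-rb)\,\beta(db).$$
Each integrand is constant along lines of slope $b$, so $\partial_r\rho_k+\operatorname{div}_yj_k=0$ in distributions. Continuity of translation in $L^1$ and dominated convergence show that $r\mapsto\rho_k(r,\cdot)$ is continuous from $[0,\infty)$ to $L^1$.

Set $u=\rho_1/\rho_0$, with $u=0$ where $\rho_0=0$. Then $\mathbb E(L\mid Y_r)=u(r,Y_r)$, and the hypothesis says that
$$(\rho_1,j_1)=u\,(\rho_0,j_0)\quad\text{almost everywhere}.\tag{A.3}$$

**Step 2: The case $f\in BV$.** We apply renormalization to the space–time flux, which avoids dividing by $\rho_0$. For a bounded interval $J$, the function $(r,y)\mapsto f(y-rb)$ has variation at most $|J|(1+\|b\|)\,|Df|(\mathbb R^d)$ on $J\times\mathbb R^d$. Since $\mathbb E\|B\|^2<\infty$, the field
$$\mathbf b(s,y)=\big(\rho_0(e^s,y),\ e^sj_0(e^s,y)\big)$$
belongs to $BV_{\rm loc}(\mathbb R^{d+1};\mathbb R^{d+1})$. It is divergence free, and by (A.3) so is $u(e^s,y)\,\mathbf b(s,y)$. Ambrosio's theorem gives
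$$\partial_r\{\varphi(u)\rho_0\}+\operatorname{div}_y\{\varphi(u)j_0\}=0\quad\text{on }r>0.$$

Test with a spatial cutoff and let its radius tend to infinity, using $\|j_0(r,\cdot)\|_1\le\mathbb E\|B\|$. It follows that $\int\varphi(u)\rho_0\,dy$ equals a constant for almost every $r$.

The map $(\rho_0,\rho_1)\mapsto\rho_0\varphi(\rho_1/\rho_0)$ is Lipschitz on $\{0\le\rho_1\le\rho_0\}$. By Step 1, the integral is therefore continuous on $[0,\infty)$, and hence constant there. It equals $\mathbb E\varphi\{\mathbb E(L\mid Y_r)\}$, which proves the claim.

**Step 3: The case $d=1$, by counting crossings.** Let $F(r,\cdot)$ be the distribution function of $Y_r$. Fix $R>0$ and an integer $k\ge1$. Take independent copies $(A_i,B_i,L_i)$, $0\le i\le k$, with lines $Y_{i,r}=A_i+rB_i$. Put
$$N(r)=\prod_{i=1}^k\mathbf 1\{Y_{i,r}<Y_{0,r}\},\qquad\text{so that}\qquad \mathbb E\{L_0N(r)\}=\mathbb E\{L\,F(r,Y_r)^k\}.$$

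If $B_i=B_0$, lines $i$ and $0$ almost surely never meet. Otherwise they meet once, at $r_i=(A_i-A_0)/(B_0-B_i)$. Because the $A_i$ have densities, these times are almost surely distinct and different from $0$ and $R$. Summing the jumps of $N$ gives
$$N(R)-N(0)=\sum_{i:\,B_i\ne B_0}\operatorname{sgn}(B_0-B_i)\,\mathbf 1\{0<r_i<R\}\prod_{l\ne0,i}\mathbf 1\{Y_{l,r_i}<Y_{0,r_i}\}.$$

Multiply by $L_0$ and take expectations. Given lines $0$ and $i$, the last product has mean $F(r_i,Y_{0,r_i})^{k-1}$. For fixed slopes $b_0\ne b_i$, substitute $(a_0,a_i)=(y-rb_0,\,y-rb_i)$, whose Jacobian is $|b_0-b_i|$. The result is
$$\mathbb E\big[L_0\{N(R)-N(0)\}\big]=k\int_0^R\!\!\int F^{k-1}\,(j_1\rho_0-\rho_1j_0)\,dy\,dr=0,$$
by (A.3). Fubini's theorem applies because the integral before substitution is the expectation of a bounded variable.

The variable $V_r=F(r,Y_r)$ is uniform on $[0,1]$ and almost surely determines $Y_r$. Write $\mathbb E(L\mid Y_r)=\kappa_r(V_r)$. We have shown that $\int_0^1\kappa_r(v)v^k\,dv$ does not depend on $r$ for $k\ge1$, and this is immediate for $k=0$. Hence $\kappa_r=\kappa_0$ almost everywhere. ∎

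## Appendix B. Proofs of the exact criteria

### B.1 Proof of Theorem 1

**Step 1: (a) implies (c).** Apply Lemma A.2 with $A=X$, $B=G$ and $L=g(X)$. For every $r>0$, the projection $\mathbb E\{g(X)\mid X+rG\}$ has the same law as $g(X)$, and so the same $L^2$ norm. The two variables are therefore equal. Thus $g(X)=u_r(X+rG)$ almost surely, for some Borel function $u_r$.

Define
$$K(w)=\int\{g(x+w)-g(x)\}^2\sqrt{p(x)p(x+w)}\,dx.$$
Expanding the square expresses $K$ as a sum of cross-correlations of $L^2$ functions, so $K$ is continuous.

For $\gamma\otimes\gamma$-almost every $(a,a')$, put $w=r(a-a')$. For almost every $x$ with $p(x)p(x+w)>0$,
$$g(x)=u_r(x+ra)=u_r(x+w+ra')=g(x+w).$$
Hence $K(r(a-a'))=0$. By continuity, $K$ vanishes on $\mathcal C(\gamma)$, which is (3.1).

**Step 2: (c) implies (b).** Let $\rho$ be the density of $Y=X+rG$. Then
$$\mathbb E\operatorname{Var}\{g(X)\mid Y\}=\frac12\iiint_{\rho(y)>0}\{g(y-ra)-g(y-ra')\}^2\,\frac{p(y-ra)\,p(y-ra')}{\rho(y)}\,dy\,\gamma(da)\,\gamma(da').$$
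This is zero by (3.1). Hence $\mathbb P(Z\in C\mid X,Y)=g(X)$ is a function of $Y$ for every $C$. Since $S_\tau=\tau Y$ for $r=(1-\tau)/\tau$, this is (b).

**Step 3: (b) implies (a).** The velocity $U$ is a function of $(X,S_\tau)$. Under (b), the two conditional means in the definition of $\mathcal D(h)$ therefore coincide. ∎

### B.2 Proof of Theorem 2

**Step 1: Lipschitz graphs and the chord cone.** We show that $\mathcal C(\gamma)\ne\mathbb R^d$ exactly when the support lies in a Lipschitz graph. Let $e$ be a unit vector and $\Pi$ the orthogonal projection onto $e^\perp$. The cone is closed and symmetric. Thus $e\notin\mathcal C(\gamma)$ if and only if, for some $c>0$,
$$\|\Pi(a-a')\|\ge c\|a-a'\|\quad\text{for all }a,a'\in\operatorname{supp}\gamma.$$
This says that $e^\top a$ is a Lipschitz function of $\Pi a$ on the support. Such a function extends to a Lipschitz function on $e^\perp$.

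**Step 2: Part (i).** If $\mathcal C(\gamma)=\mathbb R^d$, then (3.1) and Fubini's theorem give $g(x)=g(x')$ for $p\otimes p$-almost every $(x,x')$. Every posterior function is constant, so $h$ is sufficient.

Otherwise choose a unit vector $e\notin\mathcal C(\gamma)$. Take small balls $V_0$ and $V_1$, centered at $0$ and $e$, with $(V_1-V_0)\cap\mathcal C(\gamma)=\varnothing$. Let $Z$ be uniform on $\{0,1\}$, let $h$ be constant, and give $X$ a smooth density supported in $V_Z$ and symmetric about its center.

For every $r>0$, the sets $V_0+r\operatorname{supp}\gamma$ and $V_1+r\operatorname{supp}\gamma$ are disjoint. Hence $X+rG$ determines $Z$, and (A.1) gives $\mathcal D(h)=0$. However, $\mathcal I(h)=1/4$.

**Step 3: Part (ii).** If the support lies in no affine hyperplane, $\mathcal C(\gamma)$ contains $d$ linearly independent lines. By (3.1), the distributional derivative of $g$ along each of them vanishes in $\Omega$. Since $\Omega$ is connected, $g$ is constant.

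Conversely, suppose $e^\top G$ is constant for a unit vector $e$. Give $X$ a smooth radial density that is positive exactly on the open unit ball. Let $Z=\operatorname{sgn}(e^\top X)$ and let $h$ be constant. Again $X+rG$ determines $Z$, so $\mathcal D(h)=0$ while $\mathcal I(h)>0$. ∎

### B.3 Proof of Theorem 3

**Step 1: Singular bases.** We use the classical fact that a singular measure is singular to almost all its translates (Wiener and Young, 1933). Let $N$ be a Borel null set with $\gamma(N)=1$. Then $\int\gamma(N-w)\,dw=0$. By polar coordinates, some unit vector $e$ satisfies $\gamma(N-re)=0$ for almost every $r>0$.

Let $Z$ be uniform on $\{0,1\}$, let $X=Ze$, and let $h$ be constant. For these $r$, almost surely, $G+rX\in N$ exactly when $Z=0$. Thus $\mathcal D(h)=0$ and $\mathcal I(h)=1/4$.

**Step 2: Bases that are not singular.** Write $\gamma=f\,dy+\gamma_s$, where $\gamma_s$ is singular and $\int f>0$. For an integrable function $W$ of $X$, let $\rho_r^W$ be the density of the absolutely continuous part of the measure $\mathbb E(W;\ G+rX\in dy)$. We claim that
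$$\rho_r^W\longrightarrow(\mathbb EW)\,f\quad\text{in Lebesgue measure as }r\to0.\tag{B.1}$$

The contribution of $f$ is $\mathbb E\{Wf(\cdot-rX)\}$, which converges in $L^1$ to the stated limit. For the contribution of $\gamma_s$, choose an open set $O$ of arbitrarily small volume that carries $\gamma_s$. The mass of this contribution outside $O$ is at most
$$\int\mathbb E\big(\|W\|\,\mathbf 1\{a+rX\notin O\}\big)\,\gamma_s(da),$$
which tends to zero by dominated convergence. This proves (B.1).

Let $L=g(X)$. Taking absolutely continuous parts in the second equation of (A.2) gives $\rho_r^{LX}\rho_r^{1}=\rho_r^{L}\rho_r^{X}$ almost everywhere, for almost every $r$. Let $r\to0$ through such values, along a subsequence on which the four limits in (B.1) hold almost everywhere. We obtain $\operatorname{Cov}(L,X)f^2=0$. Hence $\operatorname{Cov}\{\mathbf 1_C(Z),X\}=0$ for every $C$, and $\mathcal I(h)=0$.

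**Step 3: Part (ii).** Suppose $\mathcal D(h)=0$. Apply Lemma A.2 with $A=G$, $B=X$ and $L=g(X)$. At $r=0$ the conditional mean is constant, so $\mathbb E(L\mid G+rX)=\mathbb EL$ for every $r$. By independence,
$$\mathbb E\,e^{i\xi^\top G/r}\cdot\mathbb E\{(L-\mathbb EL)e^{i\xi^\top X}\}=0\qquad(\xi\in\mathbb R^d,\ r>0).$$
The first factor tends to one as $r\to\infty$. Uniqueness of Fourier transforms gives $L=\mathbb EL$ almost surely, so $h$ is sufficient.

Conversely, under sufficiency the conditional law of $(U,S_\tau)$ given $Z$ depends only on $H$, so $\mathcal D(h)=0$. ∎

## Appendix C. Proof of the theorem for rough densities

Translating and rescaling $G$ preserves (A.2), so assume $\mathbb EG=0$ and $\|G\|\le1$. Fix a posterior function $g:\mathbb R^d\to[0,1]$. It suffices to show that $\nabla g=0$ in $\Omega$. Write $\widehat\gamma(\xi)=\mathbb Ee^{-i\xi^\top G}$ and $\phi_r(x)=r^{-d}\phi(x/r)$.

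### C.1 Hölder densities

**Step 1: Freeze the density.** Let $\alpha\in(0,1)$ be a local Hölder exponent of $\log p$, decreased if necessary so that $1/\alpha$ is not an integer. Put $T_rg(y)=\int a\,g(y-ra)\,\gamma(da)$. By (A.2), for almost every $(r,y)$,
$$\iint\{g(y-ra)-g(y-ra')\}(a-a')\,p(y-ra)\,p(y-ra')\,\gamma(da)\,\gamma(da')=0.$$
Without the two density factors, this integral equals $2T_rg(y)$. Their product is $p(y)^2\{1+O(r^\alpha)\}$, locally uniformly in $\Omega$.

Suppose $g$ has a version that is locally $\beta$-Hölder on $\Omega$, where $0\le\beta<1$ and $\beta=0$ means bounded. Then, on compact subsets of $\Omega$ and for small $r$,
$$\|T_rg(y)\|\le Cr^{\alpha+\beta}\quad\text{for almost every }(r,y).\tag{C.1}$$

**Step 2: Recover the gradient.** We have $\nabla\widehat\gamma(\xi)=M(\xi)\xi$, where $M(\xi)=\int_0^1\nabla^2\widehat\gamma(t\xi)\,dt$. The matrix $M(0)=-\operatorname{Cov}(G)$ is invertible. Hence $M$ is smooth and invertible on an open ball $V$ around zero.

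For any $\phi$ with $\widehat\phi\in C_c^\infty(V)$, define a matrix-valued Schwartz function $\Psi$ by $\widehat\Psi=\widehat\phi\,M^{-1}$. The multiplier of $T_r$ is $i\nabla\widehat\gamma(r\xi)$, so
$$r\,\nabla(\phi_r*g)=\Psi_r*T_rg.$$
Use (C.1) near the evaluation point. Away from it, use $\|T_rg\|\le1$ and the rapid decay of $\Psi$. Locally uniformly in $\Omega$, we get
$$\|\nabla(\phi_r*g)\|\le Cr^{\alpha+\beta-1}.\tag{C.2}$$
By continuity, this holds for all small $r$.

**Step 3: Iterate.** Take $\int\phi=1$. If $\alpha+\beta>1$, letting $r\to0$ in (C.2) gives $\nabla g=0$.

If $\alpha+\beta<1$, apply (C.2) also to the functions $x_i\phi$. The identity
$$\partial_r(\phi_r*g)=-\sum_i\partial_i\{(x_i\phi)_r*g\}$$
shows that $\phi_r*g$ converges locally uniformly to a version of $g$, at rate $r^{\alpha+\beta}$. Combine this with (C.2) at $r=\|x-x'\|$. That version is then locally $(\alpha+\beta)$-Hölder. Starting from $\beta=0$, we reach $\alpha+\beta>1$ after finitely many steps. This proves Theorem 4(i). ∎

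### C.2 Measurable densities

**Step 1: Localize and average over time.** Fix a ball $B(x_0,4s)$ with closure in $\Omega$, and put $f_k=g^kp\,\mathbf 1_{B(x_0,4s)}$ for $k=0,1,2$. Define
$$(\rho_k,j_k)(r,y)=\int(1,a)\,f_k(y-ra)\,\gamma(da),$$
so that $\partial_r\rho_k+\operatorname{div}j_k=0$. On $[0,s]\times B(x_0,3s)$ the truncation has no effect. There $\rho_0$ is bounded above and below, and (A.2) gives $j_1=uj_0$ with $u=\rho_1/\rho_0$.

The projection condition and Plancherel's theorem give $\int_0^\infty|\widehat\gamma(r\xi)|^2dr\le C/\|\xi\|$. Set
$$\omega_\delta(r,y)=\delta^{-d}\int_{\|w\|\le\delta}\sum_{k=0}^1|\rho_k(r,y-w)-\rho_k(r,y)|\,dw.$$
By Jensen's inequality and Plancherel's theorem,
$$\frac1\delta\int_0^s\!\!\int\omega_\delta^2\,dy\,dr\le C\sum_{k=0}^1\int|\widehat f_k(\xi)|^2\,\frac{\min(1,\delta^2\|\xi\|^2)}{\delta\|\xi\|}\,d\xi\longrightarrow0\tag{C.3}$$
as $\delta\to0$. Indeed, $f_k\in L^2$, and the fraction is at most one and tends to zero pointwise.

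**Step 2: A balance law for the conditional variance.** Let $\chi\ge0$ be a smooth probability density supported in the unit ball. A superscript $\delta$ denotes convolution in $y$ with $\chi_\delta$, where $\delta<s$. On $[0,s]\times B(x_0,2s)$, put $\bar u=\rho_1^\delta/\rho_0^\delta$ and
$$e_\delta=\rho_2^\delta-2\bar u\rho_1^\delta+\bar u^2\rho_0^\delta,\qquad q_\delta=j_2^\delta-2\bar uj_1^\delta+\bar u^2j_0^\delta.$$
These are the integrals of $(g-\bar u)^2$ and $a(g-\bar u)^2$ against the same positive measure, so $\|q_\delta\|\le e_\delta$. Differentiation gives
$$\partial_re_\delta+\operatorname{div}q_\delta=-2\nabla\bar u\cdot(j_1^\delta-\bar uj_0^\delta).\tag{C.4}$$

Since $\rho_1=u\rho_0$ and $j_1=uj_0$,
$$j_1^\delta-\bar uj_0^\delta=\int\chi_\delta(w)\{u(y-w)-\bar u(y)\}\,j_0(y-w)\,dw,$$
$$\rho_0^\delta\,\nabla\bar u=\int\nabla\chi_\delta(w)\{u(y-w)-\bar u(y)\}\,\rho_0(y-w)\,dw.$$
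The lower bound on $\rho_0$ controls increments of $u$ by those of $\rho_0$ and $\rho_1$. In particular, $|\bar u-u|\le C\omega_\delta$. The two expressions above are therefore bounded by $C\omega_\delta$ and $C\omega_\delta/\delta$. By (C.3), the right side of (C.4) tends to zero in $L^1$.

**Step 3: Integrate over a cone.** Integrate (C.4) over $\{0\le r\le r_1,\ \|y-x_0\|\le2s-r\}$, where $r_1\le s$. The lateral outflow is nonnegative because $\|q_\delta\|\le e_\delta$. Hence
$$\int_{B(x_0,s)}e_\delta(r_1,y)\,dy\le\int_{B(x_0,2s)}e_\delta(0,y)\,dy+o(1).$$
At $r=0$, the function $e_\delta$ converges boundedly almost everywhere to $f_2-f_1^2/f_0=0$. Therefore $\rho_0\rho_2=\rho_1^2$ almost everywhere on $B(x_0,s)$, at each time $r\le s$.

This is the equality case of the Cauchy–Schwarz inequality. It gives $g(\cdot-ra)=g(\cdot-ra')$ almost everywhere on $B(x_0,s)$, for $\gamma\otimes\gamma$-almost every $(a,a')$. Continuity of translation extends this to all $a,a'\in\operatorname{supp}\gamma$.

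Divide by $r$ and let $r\to0$. Then $(a-a')\cdot\nabla g=0$ near $x_0$, in distributions. The projection condition ensures that these chords span $\mathbb R^d$. This proves Theorem 4(ii). ∎

## Appendix D. Proof of the stability theorem

### D.1 Wasserstein stability

Let $f$ be the density of $\gamma$. For a law $P$ on the closed ball of radius $R$, put
$$(\rho_P,j_P)(r,y)=\int(1,x)\,f(y-rx)\,P(dx).$$
For two such laws, with $0/0=0$, define
$$N(P,Q)=\int_0^\infty e^{-r}\int\frac{\|j_P\rho_Q-j_Q\rho_P\|}{\rho_P+\rho_Q}\,dy\,dr.$$

The map $x\mapsto f(\cdot-rx)$ is continuous into $L^1$. Weak convergence of $P$ therefore implies $L^1$ convergence of $(\rho_P,j_P)$ for each $r$. The inner integrand is Lipschitz on the cone $\{\|j_P\|\le R\rho_P,\ \|j_Q\|\le R\rho_Q\}$. Thus $N$ is weakly continuous.

If $N(P,Q)=0$, the experiment in which a fair binary context selects $P$ or $Q$, with $h$ constant, has zero deficiency. Theorem 3(ii) then gives $P=Q$. By compactness, $N\ge c_\varepsilon>0$ on $\{W_2^2\ge\varepsilon\}$. Hence
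$$W_2^2(P,Q)\le\varepsilon+4R^2c_\varepsilon^{-2}N(P,Q)^2.$$

The inner integrand of $N$ is at most $\rho_P\|j_P/\rho_P-j_Q/\rho_Q\|$ where both densities are positive, and is zero elsewhere. Jensen's inequality and the second identity in (A.1) give $\mathbb EN(P_Z,P_H)^2\le\mathcal D(h)$. This proves part (i). ∎

### D.2 The simplex base

**Step 1: Reduce to a finite context.** Condition on $H$, so that $h$ is constant. Let $Z_n$ be increasing finite quantizations that generate $\sigma(Z)$. Replacing $Z$ by $Z_n$ does not increase the deficiency, by Jensen's inequality. Also $P_{Z_n}\to P_Z$ weakly almost surely, by martingale convergence. By lower semicontinuity of total variation and Fatou's lemma, it suffices to treat finite $Z$.

**Step 2: The velocity determines the posterior of $G$.** Fix a value $z$, and let $\lambda=dP_z/dP_H$. With $e_0=0$, put
$$m_i=\frac{p(y-re_i)}{d+1},\qquad\lambda_i=\lambda(y-re_i),\qquad\rho_z=\sum_{i=0}^dm_i\lambda_i,\qquad u=\frac{\rho_z}{\sum_im_i}.$$
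Given $X+rG=y$, learning that $Z=z$ changes the probability of $\{G=e_i\}$ by $m_i(\lambda_i-u)/\rho_z$. These changes sum to zero. For $i\ge1$ they are the coordinates of the change $\Delta_z(r,y)$ in the conditional mean of $G$. Hence
$$\sum_{i=0}^dm_i|\lambda_i-u|\le2\sqrt d\,\rho_z\|\Delta_z\|.$$
Let $I_i$ indicate that both $y$ and $y-re_i$ lie in the cube. The triangle inequality gives
$$\frac{p_-}{d+1}\sum_{i=1}^dI_i\,|\lambda_0-\lambda_i|\le2d^{3/2}\rho_z\|\Delta_z\|.\tag{D.1}$$

**Step 3: Integrate.** Let $\xi,\xi'$ be independent and uniform on the cube. Let $\xi^{(i)}$ be $\xi$ with coordinate $i$ replaced by $\xi_i'$. The integral of the sum in (D.1) over $y$ and $r\in[0,1]$ is
$$\frac12\sum_{i=1}^d\mathbb E|\lambda(\xi)-\lambda(\xi^{(i)})|\ \ge\ \frac12\,\mathbb E|\lambda(\xi)-\lambda(\xi')|\ \ge\ \frac1{2p_+^2}\int|\lambda-1|\,p\ =\ \frac{\mathrm{TV}(P_z,P_H)}{p_+^2}.$$
The first inequality replaces the coordinates one at a time. The second uses $p\le p_+$ and Jensen's inequality.

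By Cauchy–Schwarz, the right side of (D.1) integrates to at most $2d^{3/2}(\int_0^1\!\int\rho_z\|\Delta_z\|^2)^{1/2}$. Square, average over $z$, and use the first identity in (A.1). This proves part (ii). ∎

### D.3 Atomless bases

The argument adapts Wiener's criterion for the absence of atoms. If $G'$ is an independent copy of $G$, then $G\ne G'$ almost surely. By Fubini's theorem, there is a unit vector $\theta$ with $\theta^\top(G-G')\ne0$ almost surely.

Let $X$ be uniform on $Q=[0,1]^d$, let $h$ be constant, and put
$$f_n(x)=\cos(n\theta^\top x)\mathbf 1_Q(x),\qquad\mathbb P(Z=z\mid X)=\frac{1+zf_n(X)}2,\quad z=\pm1.$$
Since $\int f_n\to0$ and $\int|f_n|\to2/\pi$, we have $\mathbb E\,\mathrm{TV}(P_Z,P_H)\to1/\pi$.

Define $(\rho_n,j_n)(r,y)=\int(1,a)f_n(y-ra)\,\gamma(da)$, and define $(\rho,j)$ likewise with $\mathbf 1_Q$ in place of $f_n$. For fixed $r,a,a'$,
$$\int f_n(y-ra)f_n(y-ra')\,dy=\tfrac12\,|(Q+ra)\cap(Q+ra')|\,\cos\{nr\theta^\top(a-a')\}+o(1),$$
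with a bounded error term. If $\theta^\top(a-a')\ne0$, the integral over $r\in[0,R]$ tends to zero by the Riemann–Lebesgue lemma. Dominated convergence in $(a,a')$ gives $(\rho_n,j_n)\to0$ in $L^2([0,R]\times\mathbb R^d)$.

The conditional mean of $G$ given $X+rG=y$ and $Z=z$ is $(j+zj_n)/(\rho+z\rho_n)$. It converges to $j/\rho$ in measure under $\rho\,dy\,dr$. The joint density of $(y,z)$ is at most $\rho$, and squares of conditional expectations of $G$ are uniformly integrable. Thus the part of the first integral in (A.1) over $[0,R]$ tends to zero.

For $r>R$, writing $G=\{(X+rG)-X\}/r$ bounds the integrand by $d/r^2$. Letting $R\to\infty$ gives $\mathcal D(h)\to0$, which proves part (iii). ∎
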